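\documentclass[10pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ex}{\operatorname{ex}}

\title{On the Number of Elections that Avoid a Two-Voter Configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the general upper bound of Lackner and Lackner: if a domain restriction forbids a configuration with two votes and $k\geq 2$ candidates, then it admits at most $m!\cdot c_k^{(n-1)m}$ elections with $n$ votes and $m$ candidates, where $c_k$ depends only on $k$.
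The original proof invokes the Marcus--Tardos theorem, which is obtained by solving an extremal problem for 0-1 matrices and then converting the solution into a counting bound.
We replace both stages by one encoding, which describes a matrix avoiding a permutation by a few smaller matrices avoiding the same permutation.
In particular, we obtain a direct proof of the Stanley--Wilf conjecture.
\end{abstract}

\section{Introduction}

Many domain restrictions in social choice theory can be described by small configurations that an election must not contain.
A well-known example is the single-peaked domain \citep{black}.
Both this domain and the group-separable domain exclude certain ways in which two voters can rank four candidates \citep{ballester}.

\citet[Theorem~8]{lackner} showed that one exclusion of this kind already makes a domain very small.
Of the $(m!)^n$ elections with $n$ votes and $m$ candidates, at most $m!\cdot c_k^{(n-1)m}$ avoid a given configuration with two votes and $k$ candidates.
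They translate configurations into permutation patterns and then apply the theorem of \citet{marcus}, formerly the Stanley--Wilf conjecture: the number of permutations of length $m$ that avoid a fixed pattern is at most exponential in $m$.
The difficulty lies in this cited theorem.
It cannot be bypassed, since the bound for elections implies it (Remark~\ref{rem:equivalent}).
A simpler proof of the bound therefore calls for a simpler proof of the Stanley--Wilf conjecture.

Our contributions are as follows:
\begin{itemize}
\item \emph{Counting matrices:} We bound the number of $m\times m$ 0-1 matrices that avoid a permutation of length $k$ by $c_k^m$, using a single induction (Proposition~\ref{prop:matrices}).
For a sufficiently large constant $s$, a strip of $s^2$ rows has so few distinct columns that $s-1$ bits suffice to name each of them.
Hence $s^2$ rows can be replaced by $s-1$ rows and a dictionary of constant size.
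Collecting the $b$-th of these rows from every strip gives a matrix that again avoids the permutation.
\item \emph{Counting elections:} We deduce the bound of Lackner and Lackner for all $n$ and $m$ and for every set of forbidden configurations that includes one with two votes (Theorem~\ref{thm:main}).
The proof uses no outside result.
\end{itemize}

\paragraph{Related work.}
The established proof of the Stanley--Wilf conjecture has two stages; see \citet{fox} or \citet{vatter} for concise accounts and \citet{zeilberger} for the first stage.
Fix a permutation of length $k$.
Let $N(u)$ be the number of $u\times u$ 0-1 matrices avoiding it, and let $\ex(u)$ be the largest number of ones in such a matrix.
\citet{marcus} cut a matrix into square blocks and count separately the ones in wide blocks, in tall blocks and in the remaining blocks.
This gives
\[
\ex(k^2u)\leq (k-1)^2\ex(u)+2k^5\binom{k^2}{k}u,
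\]
and an induction yields $\ex(u)=O(u)$, as conjectured by \citet{furedi}.
The second stage is due to \citet{klazar}.
Another block decomposition gives $N(2u)\leq 15^{\ex(u)}N(u)$, and another induction bounds $N(u)$.
Our proof has one decomposition and one recurrence.
It uses neither the function $\ex$ nor a classification of blocks.

We keep three ideas from these works.
Counting all 0-1 matrices instead of permutation matrices is Klazar's idea.
Both stages use the fact that merging consecutive rows cannot create the forbidden permutation.
Finally, the pigeonhole count in Lemma~\ref{lem:columns} is the one Marcus and Tardos use for wide and tall blocks; counts of this type go back to \citet{kovari}.
What is new, to our knowledge, is the encoding in Lemma~\ref{lem:encoding}, which bounds the number of avoiding matrices in terms of that number alone.

Much subsequent work concerns the constants.
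\citet{cibulka}, \citet{fox}, \citet{omar} and \citet{rastegar} study the passage from the extremal bound to the counting bound.
Rastegar also gives a recurrence for weighted counts of avoiding matrices, but derives their exponential growth from the extremal bound.
The extremal bound itself has been improved by \citet{fox}, by \citet{kyncl}, who also contract strips of rows, and by \citet{geneson}.
We do not improve on their constants.
The link between configurations and permutation patterns has been developed further by \citet{ferrari}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:proof} contains the entire proof.
Section~\ref{sec:constants} evaluates the constants, and Section~\ref{sec:concl} closes with two questions.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Orders and permutations.}
Let $[k]=\{1,\ldots,k\}$.
A \emph{$k$-permutation} is a bijection of $[k]$ onto itself.
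For a total order $T$ on a finite set, $T(i)$ is the element in position $i$, counted from the top.

\paragraph{Elections.}
An \emph{$(n,m)$-election} is a list $(V_1,\ldots,V_n)$ of total orders, called votes, on a fixed set $C$ of $m$ candidates.

\begin{definition}
An \emph{$(l,k)$-configuration} is a list $(T_1,\ldots,T_l)$ of total orders on a $k$-element set $S$.
An $(n,m)$-election \emph{contains} it if there are injections $f\colon[l]\to[n]$ and $g\colon S\to C$ such that $V_{f(i)}$ ranks $g(x)$ above $g(y)$ whenever $T_i$ ranks $x$ above $y$.
Otherwise the election \emph{avoids} it.
\end{definition}

For a set $\Gamma$ of configurations, $a(n,m,\Gamma)$ counts the $(n,m)$-elections that avoid every member of $\Gamma$.

\paragraph{Matrices.}
All matrices have entries in $\{0,1\}$.

\begin{definition}
A matrix $M$ \emph{contains} a $k$-permutation $\pi$ if there are rows $i_1<\cdots<i_k$ and columns $j_1<\cdots<j_k$ with $M(i_h,j_{\pi(h)})=1$ for all $h\in[k]$.
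Otherwise $M$ \emph{avoids} $\pi$.
\end{definition}

Fix $k\geq2$.
Let $F(u,v)$ be the maximum, over all $k$-permutations $\pi$, of the number of matrices with $u$ rows and $v$ columns that avoid $\pi$.
A matrix avoids $\pi$ exactly if its transpose avoids $\pi^{-1}$, so $F(u,v)=F(v,u)$.
Appending a zero row or a zero column preserves avoidance, so $F$ is non-decreasing in both arguments.

\section{A general bound based on encoding matrices}
\label{sec:proof}

Choose an integer $s\geq 2$ so large that
\begin{equation}
k\,s^{2k}\leq 2^{s-1},
\label{eq:s}
\end{equation}
and let $D$ be the number of functions from $\{0,1\}^{s-1}$ to $\{0,1\}^{s^2}$.
Both numbers depend only on~$k$.

\subsection{Matrices that avoid a permutation}

The first lemma shows that a strip of rows has few distinct columns.
The second turns this into a recurrence.

\begin{lemma}
\label{lem:columns}
A matrix with $t\geq2$ rows that avoids a $k$-permutation has fewer than $k\,t^k$ distinct nonzero columns.
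\end{lemma}

\begin{proof}
At most $t+t^2+\cdots+t^{k-1}<t^k$ nonzero vectors in $\{0,1\}^t$ have fewer than $k$ ones.
For any $k$ rows, at most $k-1$ columns have a one in all of them, because a $k\times k$ matrix of ones contains every $k$-permutation.
Hence at most $(k-1)\binom tk\leq(k-1)t^k$ columns have $k$ or more ones.
\end{proof}

\begin{lemma}
\label{lem:encoding}
For all $u,v\geq 1$ we have $F(s^2u,v)\leq D^u\cdot F(u,v)^{s-1}$.
\end{lemma}

\begin{proof}
Let $M$ be an $s^2u\times v$ matrix that avoids the $k$-permutation $\pi$, and cut it into $u$ strips of $s^2$ consecutive rows.
By Lemma~\ref{lem:columns} and \eqref{eq:s}, each strip has fewer than $2^{s-1}$ distinct nonzero columns.
Separately in each strip, give these columns distinct nonzero \emph{names} in $\{0,1\}^{s-1}$, and give the zero column the name $0\cdots0$.
The \emph{dictionary} of the strip is the function that sends each name to its column, and each unused name to the zero column.
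For $b\in[s-1]$, define a $u\times v$ matrix $M_b$ by
\[
M_b(i,j)=\text{the $b$-th bit of the name of column $j$ in strip $i$}.
\]

Every $M_b$ avoids $\pi$.
Indeed, if $M_b(i,j)=1$, then $M$ has a one in column $j$ of strip $i$.
The $k$ ones of a copy of $\pi$ in $M_b$ lie in distinct rows.
They would thus give $k$ ones of $M$ in the same columns and in distinct strips, in the same vertical order, that is, a copy of $\pi$ in $M$.

The matrix $M$ is determined by the $u$ dictionaries and by $M_1,\ldots,M_{s-1}$.
There are at most $D$ possibilities for each dictionary and at most $F(u,v)$ for each $M_b$.
\end{proof}

\begin{example}
The following small strip illustrates the naming step.
Its nonzero columns are $1000$, $0110$ and $0001$, which we name $10$, $01$ and $11$:
\[
\begin{pmatrix}
1&0&0&1&0\\
0&0&1&0&0\\
0&0&1&0&0\\
0&0&0&0&1
\end{pmatrix}
\longmapsto
\begin{pmatrix}
1&0&0&1&1\\
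0&0&1&0&1
\end{pmatrix}.
\]
The first row on the right becomes a row of $M_1$, and the second a row of $M_2$.
\end{example}

We apply Lemma~\ref{lem:encoding} to matrices that are $s$ times as high as they are wide.
The smaller matrices are then $s$ times as wide as they are high, and transposing them restores the shape.

\begin{proposition}
\label{prop:matrices}
For all $m\geq1$ we have $F(m,m)\leq D^{sm}$.
\end{proposition}

\begin{proof}
We show by induction that $F(su,u)\leq D^u$ for $u=1,s,s^2,\ldots$\,.
First, $F(s,1)\leq 2^s\leq D$.
If the claim holds for $u$, then Lemma~\ref{lem:encoding} and the symmetry of $F$ give
\[
F(s^2u,su)\leq D^u\cdot F(u,su)^{s-1}\leq D^u\cdot D^{(s-1)u}=D^{su},
\]
which is the claim for $su$.
Now let $u$ be the power of $s$ with $m\leq u<sm$.
Then $F(m,m)\leq F(su,u)\leq D^{sm}$.
\end{proof}

\subsection{From matrices to elections}

We can now prove the main theorem.
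As in the original proof, every vote is compared with the first one.

\begin{theorem}[\citealp{lackner}]
\label{thm:main}
For every $k\geq2$ there is a constant $c_k$ with the following property.
Whenever a set $\Gamma$ of configurations includes a $(2,k)$-configuration,
\[
a(n,m,\Gamma)\leq m!\cdot c_k^{(n-1)m}\qquad\text{for all } n,m\geq1.
\]
\end{theorem}

\begin{proof}
Let $(T_1,T_2)\in\Gamma$ be a $(2,k)$-configuration, and define the $k$-permutation $\pi$ by $T_1(h)=T_2(\pi(h))$.
For votes $V$ and $W$, let $M_{V,W}$ be the $m\times m$ matrix that has a one in position $(i,j)$ exactly if $V(i)=W(j)$.

Suppose that $M_{V,W}$ contains $\pi$ in rows $i_1<\cdots<i_k$ and columns $j_1<\cdots<j_k$, so that $V(i_h)=W(j_{\pi(h)})$ for all $h$.
The injection $g\colon T_1(h)\mapsto V(i_h)$ then sends $T_2(l)$ to $W(j_l)$ for all $l$.
It therefore preserves order both from $T_1$ to $V$ and from $T_2$ to $W$, and $(V,W)$ contains the configuration.

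Consequently, in an election that avoids $\Gamma$, the matrices $M_{V_1,V_2},\ldots,M_{V_1,V_n}$ all avoid $\pi$.
Together with $V_1$ they determine the election.
By Proposition~\ref{prop:matrices},
\[
a(n,m,\Gamma)\leq m!\cdot F(m,m)^{n-1}\leq m!\cdot (D^s)^{(n-1)m},
\]
and we may take $c_k=D^s$.
\end{proof}

Under the Impartial Culture assumption, where all elections are equally likely, an election thus avoids such a set $\Gamma$ with probability at most $(c_k^m/m!)^{n-1}$.
For fixed $k$ and $n\geq2$, this tends to $0$ as $m\to\infty$.

\begin{remark}
\label{rem:equivalent}
Restricted to permutation matrices, Proposition~\ref{prop:matrices} is the Stanley--Wilf conjecture.
Any proof of Theorem~\ref{thm:main} also proves that conjecture.
To see this, take a $k$-permutation $\tau$ and let $\pi$ be the $2k$-permutation that exchanges $h$ and $k+\tau(h)$ for every $h\in[k]$.
Choose a configuration $(T_1,T_2)$ with $T_1(h)=T_2(\pi(h))$ for all $h\in[2k]$.
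If $(V,W)$ contains it, then $M_{V,W}$ or its transpose contains $\pi$.
Since $\pi=\pi^{-1}$, the matrix $M_{V,W}$ contains $\pi$ in both cases, and hence contains $\tau$.
Every $m\times m$ permutation matrix equals $M_{V,W}$ for exactly $m!$ pairs $(V,W)$.
So the case $n=2$ of the theorem shows that at most $c_{2k}^m$ of these matrices avoid $\tau$.
\end{remark}

\section{Explicit constants}
\label{sec:constants}

This section is not needed for Theorem~\ref{thm:main}.
Condition~\eqref{eq:s} holds for $s=\lceil 7k\log_2(2k)\rceil$.
Indeed, $s\leq 7k^2\leq(2k)^3$, and so $2k\,s^{2k}\leq(2k)^{7k}\leq2^s$.
Fix this value and put $K=s^3\,2^{s-1}$.
Then $D^s=2^K$ and $K=2^{O(k\log k)}$.

The extremal theorem of Marcus and Tardos, which is the first stage of the usual proof, is now a consequence of the counting bound.

\begin{corollary}
An $m\times m$ matrix that avoids a $k$-permutation has at most $Km$ ones.
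\end{corollary}

\begin{proof}
If the matrix has $e$ ones, then changing subsets of them to zeros gives $2^e$ avoiding matrices.
Hence $2^e\leq F(m,m)\leq 2^{Km}$.
\end{proof}

Our constant $c_k=2^K$ is doubly exponential in $k$, as is the constant quoted by \citet{lackner}.
\citet{cibulka} showed that one exponential can be removed, and the short argument of \citet[Lemma~11]{fox} for this applies here as well.

\begin{corollary}
Theorem~\ref{thm:main} holds with $c_k=4K^2=2^{O(k\log k)}$.
\end{corollary}

\begin{proof}
The matrices $M_{V,W}$ are permutation matrices, so it suffices to show that at most $(4K^2)^m$ permutation matrices of order $m$ avoid a given $k$-permutation $\pi$.
For $m\leq K$ this follows from $m!\leq K^m$.
Otherwise, cut both the rows and the columns into $u=\lceil m/K\rceil\leq 2m/K$ intervals of length at most $K$.
For a permutation matrix $P$ avoiding $\pi$, let $B$ be the $u\times u$ matrix that marks the nonzero blocks of $P$.
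A copy of $\pi$ in $B$ would give one in $P$, so there are at most $2^{Ku}\leq4^m$ possibilities for $B$.
Each row of $B$ has at most $K$ ones.
Given $B$, there are thus at most $K^2$ positions for the one in each row of $P$.
\end{proof}

\section{Conclusions and Directions for Future Research}
\label{sec:concl}

The general bound for elections that avoid a two-voter configuration follows from a count of distinct columns, an encoding and one induction.
The same argument proves the Stanley--Wilf conjecture without first solving an extremal problem.

We close with two questions.
First, the optimal base in the Stanley--Wilf bound for patterns of length $k$ is $\exp(k^{1/2+o(1)})$ \citep{geneson}.
How close to this value can a direct encoding come?
Second, two votes correspond to the two dimensions of a matrix, and our proof depends on this.
Is there a useful encoding of elections for domains whose forbidden configurations all have three or more votes?

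\end{document}
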